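\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{\textit{Theorem}}[section]
\newtheorem{definition}{\textit{Definition}}[section]
\newtheorem{assumption}{\textit{Assumption}}
\newcommand{\ouralg}{\textsc{Wait-Charge}}
\newcommand{\Wb}{\overline{W}}

\begin{document}

\title{The Optimal Robustness of Electric Vehicle Charging\\ on a Fixed Line under Early Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how robust an Electric Vehicle (EV) charging policy can be when drivers leave at unexpected times. We use the quadratic-cost model of Li and Sun, in which $m$ chargers share one line, without solar injection and with constant efficiencies. The line limit and the other station parameters stay fixed as $m$ grows, and the optimal cost is at least linear in the horizon. The best worst-case ratio to the optimal cost is then
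\[
\Theta\big(m^{1/3}(\log\log m)^{2/3}\big).
\]
The lower bound holds for randomized policies that see the exact state and know all arrivals and demands in advance. On long horizons it also holds with Q-value advice of sublinear error. Hence the bound stated for Model Predictive Control (MPC) in this model, which is independent of $m$, cannot hold for any online policy. The upper bound is attained by a deterministic algorithm that observes each demand just after arrival and uses no predictions. With an observed state, separable costs and a non-binding ramp limit, the same order of robustness is compatible with $(1+o(1))$-consistency.
\end{abstract}

\section{Introduction}

Workplace charging stations often have many more chargers than their line can power at once. The scheduler must decide which Electric Vehicles (EVs) to serve first, and a good decision depends on who is about to leave. Stations therefore ask drivers for their departure times~\cite{lee2021}. The answers are unreliable~\cite{lee2019}, and a model trained on past behavior may face Out-of-Distribution (OOD) data when habits change.

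Li and Sun~\cite{lisun} studied this problem in a model with a line limit and quadratic costs. Their algorithm combines learned Q-values with Model Predictive Control (MPC). Their main theorem states that it is $(1+O(\Wb))$-consistent and $(\mathsf{RoE}(\mathsf{MPC})+O(\Wb)+o(1))$-robust, where $\Wb$ bounds the perturbations and $\mathsf{RoE}$ is the ratio to the optimal expected cost. It also bounds $\mathsf{RoE}(\mathsf{MPC})$ by an explicit constant in which the number $m$ of chargers does not appear.

Such constants come from unconstrained linear control, where a mistake can be repaired within a few steps. On a saturated line, energy given to an EV that then leaves cannot be made up, and the shortfall stays with the EVs that remain. This raises the following question:

\smallskip
\textit{What is the best robustness that any policy can achieve when $m$ chargers share a line and departure times cannot be trusted?}
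\smallskip

\textbf{Main Contributions.} We answer the question up to constant factors for every fixed choice of station parameters, with constant efficiencies and no solar injection (Assumption~\ref{ass}). As in~\cite{lisun}, ratios refer to instances whose optimal cost is at least linear in the horizon. Write
\[
\rho(m)\coloneqq m^{1/3}(\ln\ln m)^{2/3}.
\]

\textit{A lower bound for all policies.} Every online policy has ratio $\Omega(\rho(m))$ on some instance (Theorem~\ref{thm:lower}). The only forecast error in these instances is that a vanishing fraction of the drivers leave early. On long horizons the bound persists with Q-value advice as accurate as~\cite{lisun} assumes. The instances satisfy the assumptions of~\cite{lisun} with constants independent of $m$. So the bound on $\mathsf{RoE}(\mathsf{MPC})$ stated there fails for large $m$, and no other baseline can restore it.

\textit{A matching algorithm.} Never charging gives ratio $O(m)$. We give a deterministic algorithm, \ouralg, with ratio $O(\rho(m))$ (Theorem~\ref{thm:upper}). It observes arrivals, demands and departures one step after they occur. Thus both the exponent $1/3$ and the doubly logarithmic factor are exact. With an observed state, separable costs and a non-binding ramp limit, the algorithm can also be made $(1+o(1))$-consistent (Theorem~\ref{thm:cons}).

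\textbf{Related Literature.} Three lines of work are relevant.

\subsubsection{Learning-augmented control}
The closest work is~\cite{lisun}. It builds on Li \textit{et al.}~\cite{beyond}, whose corrected version shows how Q-value advice gives $(1+o(1))$-consistency while asymptotically retaining the ratio of a suitable baseline. That result takes the baseline's ratio as given. Constant competitive ratios are known for unconstrained linear systems under structural or prediction assumptions~\cite{shi,lin}. We know of no earlier lower bound that grows with $m$ in the charging model of~\cite{lisun}.

\subsubsection{Online EV charging}
When deadlines are revealed on arrival, there are constant-competitive algorithms for maximizing delivered value~\cite{alinia}, and feasibility guarantees with extra capacity~\cite{sllf}. Holding costs with abandonment have been studied in stochastic queues~\cite{atar}. Here departures are adversarial and the policy has no extra capacity.

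\subsubsection{Online scheduling}
Creating a deficit and then preserving it with a saturating stream is a standard device. Motwani \textit{et al.}~\cite{mpt} used it for their deterministic $\Omega(n^{1/3})$ bound on flow time with $n$ jobs of hidden size. In our problem sizes are known, and a policy can shed a deficit by spreading it over EVs that later leave. Leaving a little demand unmet plays the role of extra speed~\cite{kp} or rejection~\cite{reject}. We also borrow highest-density-first service~\cite{hdf}, the rule of waiting until delay has paid for service~\cite{tcp,osd}, and the use of expert weights to combine online algorithms~\cite{bb}. The nested instance, the backlog-dependent waiting rule and its analysis are, to our knowledge, new.

\section*{Nomenclature Table}
\begin{center}
\begin{tabular}{ll}
$m,\ T$ & Number of chargers and length of the horizon\\
$e_t,\ b_t,\ a_t$ & Unmet demands, charging rates and rate changes\\
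$\alpha_j,\ \delta_j,\ \kappa_j$ & Arrival time, departure time and demand of session $j$\\
$J(\pi),\ J^\star$ & Cost of policy $\pi$ and optimal cost\\
$\theta,\ w_k$ & Demand left unmet on purpose, and level boundaries\\
$g_j,\ A_j$ & Mark and age of job $j$\\
$V_k,\ P_k$ & Backlog and price at level $k$
\end{tabular}
\end{center}

\textbf{Notation and Conventions.} We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the coordinatewise positive part. Unspecified constants, including those in asymptotic notation, depend only on the station parameters. A constant $C_m$ may also depend on $m$, but not on $T$, and may change from line to line.

Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:case} constructs the hard instances, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

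\section{Problem Formulation}\label{sec:model}

\subsection{EV Charging Problem}

\subsubsection{Charging states and actions}
A session $(\alpha_j,\delta_j,\kappa_j,i_j)$ consists of integer times $1\le\alpha_j<\delta_j$, a demand $\kappa_j\ge0$ and a charger $i_j$. Sessions at the same charger have disjoint intervals $[\alpha_j,\delta_j]$. EV $j$ is \emph{present} at the times $\alpha_j\le t<\delta_j$. The state is $s_t=(e_t,b_t)$, with unmet demands $e_t\in\mathbb R_+^m$ and rates
\[
b_t\in\mathcal R\coloneqq\{b\in\mathbb R_+^m:\ \|b\|_1\le\gamma,\ b_i\le\overline b\ \text{ for all } i\}.
\]
The action is $a_t\in[\underline a,\overline a]^m$, and $s_0=0$.

\subsubsection{Charging dynamics}
Let $\ell_{t,i_j}=\kappa_j$ if $\alpha_j=t+1$, and let the other entries of $\ell_t$ be zero. Then
\begin{equation}\label{eq:dyn}
e_{t+1}=[e_t-\nu b_t+\ell_t]^+,\qquad b_{t+1}=\mathrm{Proj}_{\mathcal R}(b_t+\beta a_t),
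\end{equation}
except that $e_{t+1,i_j}$ is reset to zero if $\delta_j=t+1$. These are the dynamics of~\cite{lisun} with zero solar injection and constant efficiencies: $\nu$ is the step length times the charging efficiency, and $\beta$ is the control efficiency.

\subsubsection{Charging costs}
The cost at time $t$ is $c_t=\frac12(s_t^\top Q_ts_t+a_t^\top R_ta_t)$, with known matrices $Q_t,R_t$. For a fixed session list, $J(\pi)$ is the expectation of $\sum_{t=0}^{T-1}c_t$ over the randomness of $\pi$, and $J^\star$ is the minimum cost of an action sequence. A fixed list defines a deterministic, time-varying Markov Decision Process (MDP) with optimal cost $J^\star$. Its optimal Q-value $Q_t^\star(s,a)$ is the minimum cost from time $t$ onward given $s_t=s$ and $a_t=a$. An \emph{online} policy chooses $a_t$ from the states, arrivals, demands and departures up to time $t$.

\subsubsection{Model assumptions}
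\begin{assumption}\label{ass}
The dynamics are~\eqref{eq:dyn}. The \emph{station parameters} $\nu,\beta,\gamma,\overline b,\overline a,-\underline a,\Wb,\mu,\xi$ are positive and do not depend on $m$ or $T$. For all $t$ we have $\|\ell_t\|\le\Wb$, $\mu I\preceq Q_t\preceq\xi I$ and $\mu I\preceq R_t\preceq\xi I$.
\end{assumption}

Put $\omega\coloneqq\min\{\overline b,\beta\overline a,-\beta\underline a\}$. Call a rate sequence \emph{gentle} if $b_0=0$, $0\le b_{ti}\le\omega$ and $\|b_t\|_1\le\gamma$. The actions $a_t=(b_{t+1}-b_t)/\beta$ implement any gentle sequence, and then $c_t=O(\|e_t\|^2+1)$. Every policy pays $c_t\ge\frac\mu2\|e_t\|^2$.

\subsection{A Normalized Scheduling Problem}\label{sec:unit}

The algorithm is designed for the following simpler problem. There are slots $1,\dots,H$. Job $j$ has size $\kappa_j\in(0,1]$ and is present in the slots $\alpha_j\le t<\delta_j$. At most $m$ jobs are present in a slot. In each slot, a schedule distributes at most one unit of service among the present jobs, and no job receives more than its size in total. If $x_j(t)$ is the size of job $j$ minus its service before slot $t$, the cost is
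\[
X=\sum_{t=1}^H\ \sum_{j\text{ present}}x_j(t)^2 .
\]

To apply such a schedule at the station, fix an integer $d\ge\Wb/(\nu\min\{\omega,\gamma\})$ and let $U=d\nu\gamma$ and $H=\lfloor(T-1)/d\rfloor$. An EV with positive demand $\kappa_j$ becomes a job of size $\kappa_j/U\le1$, present in slot $n$ exactly when the EV is present at time $nd$. If the schedule gives this job service $u$ in slot $n$, we set the rate of its charger to $Uu/(d\nu)$ at the times $nd+2,\dots,nd+d+1$. All other rates are zero. Since $Uu\le\Wb$, this sequence is gentle. The action $a_t$ uses only events up to time $t-1$.

\section{A Departure-Aware EV Charging Algorithm}\label{sec:alg}

The algorithm leaves the last $\theta$ units of every job unserved. This costs at most $m\theta^2$ per slot and frees a $\theta$ fraction of the line. It admits the rest of a job only after the job has waited, and it requires longer waits when the backlog is large. Energy given to an EV that then leaves can thus be charged to the time for which the optimal schedule kept that EV waiting.

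\subsection{Levels and Prices}

For $m\ge16$ let
\[
K=\Big\lceil\tfrac13\log_2\frac{m}{\ln\ln m}\Big\rceil\ge2,\qquad\theta=2^{-K},\qquad w_k=2^k\theta\quad(0\le k<K).
\]
We view job $j$ as the interval of \emph{heights} $(0,\kappa_j]$. The heights in $(w_k,2w_k]$ form \emph{level} $k$. Job $j$ has a \emph{mark} $g_j$, initially $\kappa_j$. The heights above the mark have been \emph{released} to a common queue, where they keep their level and owner. Let $V_l$ be the volume in the queue at levels $l$ and above. The \emph{price} of level $k$ and the \emph{age} of job $j$ are
\[
P_k\coloneqq\tfrac14\max_{l\le k}w_lV_l,\qquad A_j(t)\coloneqq t-\alpha_j+1 .
\]

\subsection{Scheduling Policy Description}

\begin{algorithm}[h]
\caption{\ouralg\ (slot $t$)}\label{alg}
\begin{enumerate}
\item \textit{Release.} Take the present jobs in any order. For job $j$, lower $g_j$ continuously and add the heights passed to the queue, as long as $g_j>\theta$ and $P_k<2w_kA_j(t)$, where $k$ is the current level of $g_j$. Prices are updated as the queue grows.
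\item \textit{Serve.} Remove one unit of volume from the queue, or all of it if there is less, highest level first. Deliver each removed part to its owner if the owner is still present.
\end{enumerate}
\end{algorithm}

The policy \ouralg\ runs Algorithm~\ref{alg} through the conversion in Section~\ref{sec:unit}. Released volume stays in the queue when its owner leaves. Prices are piecewise linear in the released volume, so each release can be computed in $O(K)$ pieces.

\section{Theoretical Guarantees}\label{sec:main}

We use the performance measures of~\cite{lisun,beyond}.

\begin{definition}
The ratio of expectations is $\mathsf{RoE}(\pi)=J(\pi)/J^\star$. Fix a constant $c_0>0$ and consider the instances with $J^\star\ge c_0T$. A policy with Q-value advice $\widetilde Q$ is \emph{$l$-robust} if $\mathsf{RoE}(\pi)\le l$ on all of them, whatever the advice. It is \emph{$k$-consistent} if $\mathsf{RoE}(\pi)\le k$ whenever $\widetilde Q=Q^\star$.
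\end{definition}

We take $c_0$ to be any constant that is at most the constant $c$ in the next theorem.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{ass} there are constants $c,C,m_0>0$ with the following property. For all $m\ge m_0$ and $T\ge4m$ there is a forecast of the session list such that, for every randomized online policy $\pi$ that is given the forecast, some session list satisfies
\[
cT\le J^\star\le CT\qquad\text{and}\qquad J(\pi)\ge c\,\rho(m)\,T .
\]
This list agrees with the forecast, except that at most an $m^{-1/5}$ fraction of the EVs leave early.

If $T$ is large enough in terms of $m$, there is also advice $\widetilde Q$, Lipschitz in the action, such that the same holds for every policy given $\widetilde Q$, and on the resulting list
\begin{equation}\label{eq:advice}
|\widetilde Q_t(s,a)-Q_t^\star(s,a)|\le T^{2/3}+C_m(1+\|s\|^2)\qquad\text{for all }t,s,a .
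\end{equation}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass} there is a constant $C$ such that, for all $m\ge16$, all $T$ and every session list,
\[
J(\text{\ouralg})\le C\rho(m)\,(J^\star+T).
\]
\end{theorem}

Together, the theorems show that the optimal robustness is $\Theta(\rho(m))$. Theorem~\ref{thm:upper} extends to random session lists that do not depend on the actions, because the optimal expected cost is at least the expectation of the optimal costs of the individual lists.

We now compare with~\cite[Theorem IV.1]{lisun}. Its bound on $\mathsf{RoE}(\mathsf{MPC})$ depends only on $\mu$, $\xi$, the norms of the system matrices, and a lower bound on the least singular value of the stacked linear dynamics. None of these depends on $m$ in our instances. Indeed, the linear part of~\eqref{eq:dyn} consists of $m$ identical two-dimensional systems. The feedback $a=(e/\nu-2b)/\beta$ gives each the closed-loop matrix $\left(\begin{smallmatrix}1&-\nu\\1/\nu&-1\end{smallmatrix}\right)$, whose square is zero. This yields a right inverse of the stacked dynamics whose norm is bounded independently of $m$ and $T$. Our instances also have $J^\star=\Theta(T)$, and~\eqref{eq:advice} gives the pointwise $o(T)$ advice error assumed in~\cite{lisun}.

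MPC with user inputs taken from the forecast is an online policy. Theorem~\ref{thm:lower} therefore contradicts the stated bound on $\mathsf{RoE}(\mathsf{MPC})$ once $m$ is large. It does not affect the results for unconstrained systems in~\cite{beyond,lin}.

The last theorem shows that, under further conditions, consistency does not increase the order of the robustness.

\begin{theorem}[Consistency]\label{thm:cons}
In addition to Assumption~\ref{ass}, suppose that each $Q_t$ is diagonal, each $R_t$ is a multiple of the identity, and $\omega=\overline b$. Suppose that session events are observed without delay. For $m\ge16$ and any deterministic online policy $\widetilde\pi$, there is an online policy $\pi$ such that, on every session list,
\[
J(\pi)\le\min\{J(\widetilde\pi),\,J(\text{\ouralg})\}+C_mT^{3/4}.
\]
In particular, if $\widetilde\pi$ is greedy for $\widetilde Q$, then $\pi$ is $(1+o(1))$-consistent and $O(\rho(m))$-robust as $T\to\infty$ with $m$ fixed.
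\end{theorem}

\section{Case Study: A Day with Early Departures}\label{sec:case}

This section constructs the random instance behind Theorem~\ref{thm:lower}. Throughout, $m$ is large.

\subsection{Charging Parameters}

By \emph{step} $t$ we mean the transition from time $t-1$ to time $t$. We measure energy in units of $\nu\gamma$, so the line delivers at most one unit per step. Fix an integer $M\ge\max\{\gamma/\omega,(\nu\gamma/\Wb)^2\}$. Here a \emph{job} of size $\kappa\le1$ is a group of $M$ EVs that arrive and leave together, each demanding $\kappa/M$ units. If the squared sizes of the jobs arriving in each step sum to at most one, then $\|\ell_t\|\le\Wb$. Serving a job in a single step requires rates at most $\omega$. If $x_j(t)$ is the total unmet demand of job $j$, then
\begin{equation}\label{eq:bundle}
\|e_t\|^2\ge\frac{(\nu\gamma)^2}{M}\sum_jx_j(t)^2,
\end{equation}
with equality when the EVs of each job are treated equally.

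Let $\lambda$ be the largest integer with $\lambda^\lambda\le m^{1/10}$. Then $\lambda\ge4$ and $\ln\lambda=(1+o(1))\ln\ln m$. Let $q$ be the least multiple of $\lambda^\lambda$ that is at least $(m/\ln\lambda)^{1/3}$. For $0\le k\le\lambda$ put
\[
n_k=q\lambda^{2k},\qquad p_k=\lambda^{3k}.
\]

\subsection{Charging Sessions}

\subsubsection{Plain steps and tests}
In a \emph{plain step}, one job of size one arrives.

A \emph{test of class $k$}, for $1\le k\le\lambda$, lasts $q\lambda^k$ steps, and its jobs have size $\lambda^{-k}$. In each of its first $\lambda^{2k}$ steps, $2\lambda^k$ jobs arrive. In each later step, $\lambda^k$ jobs arrive. This makes $n_k+p_k$ jobs. Divide them, in order of arrival, into $p_k$ consecutive groups of $q\lambda^{-k}+1\ge2$ jobs. One job from each group, chosen uniformly and independently, is a \emph{leaver}. It departs in the step after the test ends.

All other jobs, including those of plain steps, are \emph{stayers}. The stayers of a test have total size $n_k\lambda^{-k}$, which equals the length of the test.

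\subsubsection{Nested blocks}
Block $\mathsf B_0$ consists of $\lambda q$ plain steps. Block $\mathsf B_k$ consists of a test of class $k$ followed by $\lambda^2$ copies of $\mathsf B_{k-1}$. By induction, $\mathsf B_k$ has $\lambda n_k$ plain steps, and its tests have $kn_k$ stayers in total. So it has at most $2\lambda n_k$ stayers, at most $3\lambda n_k$ jobs and at most $2\lambda n_k$ steps.

\subsubsection{Days}
Let $N$ be the largest multiple of $\lambda n_\lambda$ with $4MN\le m$. Since $\lambda n_\lambda\le qm^{3/10}=o(m)$, we have $N=\Theta(m)$. A \emph{day} consists of $N/(\lambda n_\lambda)$ copies of $\mathsf B_\lambda$, then $N$ plain steps, and then one step in which all remaining EVs leave.

A day has between $2N$ and $3N+1\le m$ steps. It has $3N$ stayers, of which $N$ belong to tests, and at most $4N$ jobs. Each EV gets its own charger. Each spare charger hosts an EV of demand zero for the whole day, so that every charger is reset daily.

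The instance consists of as many independent days as fit into the steps $2,\dots,T-1$. For $T\ge4m$ they cover at least $T/2$ steps. The forecast says that every EV stays until the end of its day. The fraction of EVs for which it is wrong is at most $\max_kp_k/n_k=\lambda^\lambda/q\le m^{-1/5}$.

\subsection{The Scheduler's Dilemma}

A policy that serves the tests promptly loses about $1/q$ units per test job to leavers. It ends the day with a shortfall of order $m/q$, which costs order $m/q^2$ per step however it is spread. A policy that postpones the tests leaves demand concentrated on recent arrivals. This demand can be spread only as fast as new EVs arrive, and the nested classes then cost order $q\ln\lambda$ per step. Both amounts are of order $\rho(m)$. Appendix~\ref{app:lower} proves that every policy pays one of them.

\section{Concluding Remarks}\label{sec:end}

Under Assumption~\ref{ass}, unreliable departure times alone force a robustness of order $m^{1/3}(\log\log m)^{2/3}$, and a rule that uses no predictions attains this order. The lower bound carries over to any model that contains ours, including the solar-powered model of~\cite{lisun}. The upper bound does not cover solar perturbations, time-varying efficiencies, or demands that stay hidden after arrival. The results are asymptotic, and the doubly logarithmic factor is negligible at present station sizes. It would be useful to determine the joint dependence on $m$ and $\gamma$ when the line grows with the station.

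\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textit{Step 1. The Optimal Cost.}
Fix any outcome of the random choices. In a plain step, serve the arriving job at once. In each step of a test of class $k$, serve $\lambda^k$ stayers completely. This is possible because at least $i\lambda^k$ stayers have arrived by the $i$-th step of the test. Indeed, for $i\le\lambda^{2k}$ there have been $2i\lambda^k$ arrivals, and they meet at most $i\lambda^k$ groups. For larger $i$ there have been $i\lambda^k+p_k$ arrivals.

At most $p_k$ jobs are unserved at any time during the test, and only leavers are unserved at its end. The test therefore contributes at most $q\lambda^k\cdot p_k\lambda^{-2k}=n_k$ to $\sum_t\sum_jx_j(t)^2$, and a day contributes at most $N$. The rates are gentle, so $J^\star\le CT$.

Conversely, in a plain step $t$ every trajectory has $\|e_t\|+\nu\|b_{t-1}\|\ge\|\ell_{t-1}\|=\nu\gamma/\sqrt M$. A constant fraction of all steps are plain, so $J^\star\ge cT$.

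\smallskip
\textit{Step 2. Energy Lost to Leavers.}
Fix an online policy and a day. For a test of class $k$, let $\zeta\in[0,1]$ be the fraction of its stayers' demand that is unmet when the test ends. Let $\chi$ be the demand of its leavers that was met during the test.

The service given during the test is independent of the choice of its leavers, and each of its jobs is a leaver with probability $p_k/(n_k+p_k)$. Hence the expected demands met for leavers and for stayers are in the ratio $p_k:n_k$, and
\[
\mathbb E\chi=\frac{p_k}{n_k}\,(1-\mathbb E\zeta)\,n_k\lambda^{-k}=\frac{n_k}{q}(1-\mathbb E\zeta).
\]
The numbers $n_k$ sum to $N$ over the tests of the day. Put $\overline\zeta=\frac1N\sum_{\text{tests}}n_k\,\mathbb E\zeta$. Then $\mathbb E\sum_{\text{tests}}\chi=N(1-\overline\zeta)/q$.

After any of the last $N$ plain steps, the stayers that have arrived have total size equal to the number of steps elapsed in the day. Their unmet demand is therefore at least $\sum_{\text{tests}}\chi$. There are at most $3N$ of them. By the Cauchy--Schwarz and Jensen inequalities,
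\begin{equation}\label{eq:lbA}
\mathbb E\sum_{t\in\text{day}}\sum_jx_j(t)^2\ \ge\ N\cdot\frac{N(1-\overline\zeta)^2}{3q^2}.
\end{equation}

\smallskip
\textit{Step 3. The Cost of Postponing.}
Let $t$ be a plain step inside a copy of $\mathsf B_\lambda$. For each $1\le k\le\lambda$ it lies in one copy of $\mathsf B_k$, and in the $i_k$-th of the $\lambda^2$ sub-blocks of that copy. Let $Z_k=\zeta n_k\lambda^{-k}$ be the unmet demand of the stayers of the opening test of this copy, at the end of that test. Let $N_k$ be the number of stayers that arrive from the start of this copy through step $t$. The counts in Section~\ref{sec:case} give
\[
n_k\le N_k\le n_k+2i_k\lambda n_{k-1}=n_k(1+2i_k/\lambda),
\]
and, for $k<\lambda$,
\[
2N_k\le4\lambda n_k\le n_{k+1}\le N_{k+1}.
\]

The stayers arriving after the opening test and through step $t$ have total size equal to the number of steps in that period. So at time $t$ the $N_k$ newest stayers still have unmet demand at least $Z_k$.

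Hardy's inequality~\cite[Theorem 326]{hlp} states that $\sum_{n\ge1}\big(\frac1n\sum_{i\le n}z_i\big)^2\le4\sum_iz_i^2$ for every nonnegative sequence. Apply it to the unmet demands of the stayers, listed from newest to oldest and padded with zeros. Keep only the disjoint ranges $N_k\le n<2N_k$. This gives
\[
\sum_jx_j(t)^2\ge\frac1{16}\sum_{k=1}^\lambda\frac{Z_k^2}{N_k}.
\]
Now sum over all such $t$. Each sub-block of a copy of $\mathsf B_k$ has $n_k/\lambda$ plain steps, and $Z_k^2=\zeta^2qn_k$. So a test of class $k$ contributes at least
\[
\frac{\zeta^2qn_k}{16}\sum_{i=1}^{\lambda^2}\frac1{\lambda+2i}\ \ge\ \frac{\zeta^2qn_k}{32}\ln\frac{2\lambda^2+\lambda+2}{\lambda+2}\ \ge\ \frac{\zeta^2qn_k\ln\lambda}{32}.
\]
Summing over the tests and using Jensen's inequality,
\begin{equation}\label{eq:lbB}
\mathbb E\sum_{t\in\text{day}}\sum_jx_j(t)^2\ \ge\ N\cdot\frac{\overline\zeta^{\,2}q\ln\lambda}{32}.
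\end{equation}

One of $\overline\zeta$ and $1-\overline\zeta$ is at least $1/2$, and both $N/q^2$ and $q\ln\lambda$ are $\Theta(\rho(m))$. By~\eqref{eq:bundle}, \eqref{eq:lbA} and~\eqref{eq:lbB}, every day has expected cost $\Omega(N\rho(m))$. There are $\Omega(T/N)$ days, so
\begin{equation}\label{eq:avg}
\mathbb E\,J(\pi)=\Omega(\rho(m)T),
\end{equation}
where the expectation is over the session list. Some list attains at least this value. This proves the first part of the theorem.

\smallskip
\textit{Step 4. Q-Value Advice.}
Define $\widetilde Q_t(s,a)\coloneqq\mathbb E\,Q_t^\star(0,0)$, with the expectation over the list. This function is constant in $(s,a)$, hence Lipschitz. It does not depend on the realized list, so~\eqref{eq:avg} holds for policies that use it.

We first claim that $|Q_t^\star(s,a)-Q_t^\star(0,0)|\le C_m(1+\|s\|^2)$ on every list. Let $t_1$ be the end of the first day that starts after time $t+\lceil\overline b/\omega\rceil+1$, or let $t_1=T$ if there is no such day. Then $t_1-t\le C_m$, and any trajectory from either pair costs at most $C_m(1+\|s\|^2)$ before $t_1$. If $t_1<T$, every such trajectory has $e_{t_1}=0$. Moreover, by moving along a segment in $\mathcal R$, the rates can be steered to any prescribed value at $t_1$. So from either pair we can merge at time $t_1$ with an optimal trajectory from the other. The claim follows.

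Next, changing the leavers of one day changes $Q_t^\star(0,0)$ by at most $C_m$. Indeed, for a fixed action sequence the rates do not change, and the demands change only during that day and stay in $[0,\Wb]^m$. McDiarmid's inequality~\cite{mcd} states that a function of $n$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by more than $z$ with probability at most $2\exp(-2z^2/(n\Delta^2))$. Take $z=T^{2/3}$ and a union bound over $t$. Then~\eqref{eq:advice} fails with probability at most $2T\exp(-T^{1/3}/C_m)$.

Since $J(\pi)\le C_mT$ on every list, the lists that violate~\eqref{eq:advice} contribute $o(T)$ to~\eqref{eq:avg} as $T\to\infty$. For large $T$, some list therefore satisfies both~\eqref{eq:advice} and $J(\pi)\ge c\rho(m)T$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Steps 1--5 concern the normalized problem. Fix any comparison schedule. Let $u_j(t)$ be its service, let $y_j(t)=\kappa_j-\sum_{\tau<t}u_j(\tau)$, and let $Y$ be its cost. We set $u_j(t)=0$ whenever $j$ is absent. Put $L=\lceil2\log_2K\rceil$. We show that the cost of Algorithm~\ref{alg} satisfies
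\begin{equation}\label{eq:unit}
X=O\big(m\theta^2H+H+LY/\theta\big).
\end{equation}

Let $g_j(t)$, $V_l(t)$ and $P_l(t)$ be the values after the release phase of slot $t$ and before service. We set $V_l(0)=0$, and $g_j(t)=\kappa_j$ before job $j$ arrives. Prices do not fall during a release phase. So if $j$ is present in slot $t$ and $g_j(t)$ lies in level $k$, then
\begin{equation}\label{eq:inv}
g_j(t)A_j(t)\le2w_kA_j(t)\le P_k(t).
\end{equation}
For each integer $\tau\le H$, define the \emph{turnover} of the comparison schedule by
\[
r_l(\tau)=\max\Big\{1,\sum_{j:\kappa_j>w_l}\frac{u_j(\tau)}{\kappa_j}\Big\},
\]
and write $r_l(I)=\sum_{\tau\in I}r_l(\tau)$. Since $\sum_ju_j(\tau)\le1$ and $\kappa_j\le1$, checking both cases of the maximum gives
\begin{equation}\label{eq:slack}
0\le\sum_{j:\kappa_j>w_l}u_j(\tau)\Big(1-\frac{w_l}{2\kappa_j}\Big)\le1-\frac{w_l}2r_l(\tau).
\end{equation}
We also use $\sum_lw_l\le1$.

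\smallskip
\textit{Step 1. Wasted Releases.}
A height $z$ of job $j$ released in slot $t$ is \emph{wasted} if $z\le2y_j(t)$. For real $h\ge1$, let $G_l^h(I)$ be the volume of the wasted heights above $w_l$ that are released in the slots $I$ at instants when $V_l>h-1$. We claim that
\begin{equation}\label{eq:waste}
\sum_l\int_1^\infty G_l^h([1,H])\,dh\le\frac{32Y}{\theta}.
\end{equation}
On the left, a wasted height $z$ of level $k$, released by job $j$ in slot $t$, has weight $\sum_{l\le k}V_l$, evaluated at the instant of release. By the release rule,
\[
\sum_{l\le k}V_l\le\sum_{l\le k}\frac{4P_k}{w_l}\le\frac{8P_k}\theta\le\frac{16zA_j(t)}\theta .
\]
We have $z\le2y_j(\tau)$ in each of the $A_j(t)$ slots $\tau\in[\alpha_j,t]$, and each height is released only once. So job $j$ contributes at most
\[
\frac{16}\theta\sum_\tau\int_0^{2y_j(\tau)}z\,dz=\frac{32}\theta\sum_\tau y_j(\tau)^2,
\]
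where $\tau$ ranges over the slots in which $j$ is present. This proves~\eqref{eq:waste}.

\smallskip
\textit{Step 2. Growth of the Backlog.}
Consider a triple $(l,h,t)$ with $h\ge1$ and $V_l(t)\ge2h$. Let $t_0\in[0,t)$ be the last slot before $t$ with $V_l(t_0)\le h$. Let $I$ be the set of integers in $(t_0-\lfloor h\rfloor,t]$.

No volume below level $l$ is served in the slots $t_0+1,\dots,t-1$, and at most one unit is served in slot $t_0$. So $V_k(t)-V_l(t)\ge V_k(t_0)-V_l(t_0)-1$ for $k\le l$. Since $V_l(t)-V_l(t_0)\ge1$, this gives
\begin{equation}\label{eq:mono}
P_l(t_0)\le P_l(t).
\end{equation}

After service in slot $t_0$ we have $V_l\le h-1$. In each of the slots $t_0+1,\dots,t-1$, service lowers $V_l$ by one and leaves it above $h-1$. Hence
\begin{equation}\label{eq:queue}
V_l(t)\le h-(t-t_0)+G_l^h((t_0,t])+v,
\end{equation}
where $v$ is the volume of the non-wasted heights above $w_l$ released in $(t_0,t]$.

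Suppose job $j$ contributes to $v$. Its contributing heights exceed both $w_l$ and $2y_j(t)$, so they lie in $(y_j(t)+w_l/2,\ g_j(t_0)]$. Write $y_j(t)=\kappa_j(1-f_j-f_j')$. Here $f_j$ is the fraction of the job that the comparison schedule serves before $I$, and $f'_j$ is the fraction that it serves in $I\setminus\{t\}$. Since $g_j(t_0)\le\kappa_j$ and $f_j,f'_j\le1$,
\[
g_j(t_0)-y_j(t)-\frac{w_l}2\le g_j(t_0)f_j+\Big(\kappa_j-\frac{w_l}2\Big)f_j' .
\]
By~\eqref{eq:slack}, the last terms sum to at most $|I|-\frac{w_l}2r_l(I)$. Let $B=\sum_jg_j(t_0)f_j$, summed over the contributing jobs. As $|I|\le t-t_0+h$, inequality~\eqref{eq:queue} gives
\begin{equation}\label{eq:key}
V_l(t)+\frac{w_l}2r_l(I)\le2h+G_l^h((t_0,t])+B .
\end{equation}

To bound $B$, let $P=P_l(t_0)$ and take a contributing job with $f_j>0$. It is present in slot $t_0$, it has $A_j(t_0)\ge\lfloor h\rfloor+1>h$, and $g_j(t_0)$ lies in some level $k\ge l$. Since $V_l(t_0)\le h$, we have $P_k(t_0)\le\max\{P,w_kh/4\}$. By~\eqref{eq:inv}, $P_k(t_0)>w_kh/4$. Therefore
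\[
w_lh<w_lA_j(t_0)<g_j(t_0)A_j(t_0)\le P .
\]
In particular,
\begin{equation}\label{eq:Bzero}
B=0\quad\text{if }P\le w_lh .
\end{equation}
In general, if the comparison schedule serves this job in slot $t_0+1-n$ with $n\ge1$, then $n\le A_j(t_0)$. So $n\le P/w_l$ and $g_j(t_0)\le\min\{\kappa_j,P/n\}$, which gives
\begin{equation}\label{eq:B}
B\le\sum_{1\le n\le P/w_l}\ \sum_{j:\kappa_j>w_l}u_j(t_0+1-n)\min\Big\{1,\frac P{n\kappa_j}\Big\}.
\end{equation}

\smallskip
\textit{Step 3. Price Bound.}
Call a triple as in Step 2 \emph{paid} if $\frac{w_l}4r_l(I)\le G_l^h((t_0,t])$. For fixed $l$ and $h$, let $E_l^h$ be the union of the sets $I$ of the paid triples. Triples with the same $t_0$ have nested sets $I$, and triples with different $t_0$ have disjoint intervals $(t_0,t]$. Taking the last paid $t$ for each $t_0$ shows that $\frac{w_l}4r_l(E_l^h)\le G_l^h([1,H])$. Define
\[
F_l(\tau)=w_l\int_1^\infty\mathbf 1\{\tau\in E_l^h\}\,dh,\qquad F_{\le l}=\sum_{k\le l}F_k,\qquad F=F_{\le K-1}.
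\]
By~\eqref{eq:waste} and $r_l\ge1$,
\begin{equation}\label{eq:Psi}
\sum_\tau F(\tau)\le\Psi\coloneqq\sum_\tau\sum_lF_l(\tau)r_l(\tau)\le\frac{128Y}\theta .
\end{equation}
We claim that
\begin{equation}\label{eq:price}
P_l(t)\le F_{\le l}(\tau)+w_l\qquad\text{whenever }0\le t-\tau<P_l(t)/w_l .
\end{equation}
Choose $k\le l$ with $P_l(t)=w_kV/4$, where $V=V_k(t)$. Then $P_k(t)=P_l(t)$. Let $\max\{1,V/4\}\le h\le V/2$ and consider the triple $(k,h,t)$. By~\eqref{eq:mono}, $P_k(t_0)\le w_kh$. By~\eqref{eq:Bzero} and~\eqref{eq:key}, the triple is paid. Also $t-\tau<V/4\le h$, so $\tau\ge t-\lfloor h\rfloor$ and $\tau\in I$. Thus $F_k(\tau)\ge w_k(V/4-1)$, which proves~\eqref{eq:price}.

Write $\overline P(t)=P_{K-1}(t)$ for the largest price. Taking $\tau=t$ in~\eqref{eq:price} gives
\begin{equation}\label{eq:Pbar}
\sum_{t=1}^H\overline P(t)\le\Psi+H .
\end{equation}

\smallskip
\textit{Step 4. Cost of Unreleased Demand.}
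Marks that are at most $\theta$ contribute at most $m\theta^2H$ to the sum of squared marks. Suppose $j$ is present in slot $t$ and $g_j(t)>\theta$. If $g_j(t)>2y_j(t)$, then the comparison schedule has served more than half of the job. So in all cases
\[
g_j(t)^2\le4y_j(t)^2+2\sum_{\alpha_j\le\tau<t}\frac{u_j(\tau)}{\kappa_j}\,g_j(t)^2 .
\]
Let $k$ be the level of $g_j(t)$. For $\alpha_j\le\tau<t$, inequality~\eqref{eq:inv} gives $t-\tau<P_k(t)/w_k$. By~\eqref{eq:inv} and~\eqref{eq:price},
\[
g_j(t)\le\min\Big\{\kappa_j,\frac{F(\tau)+1}{t-\tau}\Big\}.
\]
By comparison with an integral, the squares of the right side sum over $t>\tau$ to at most $2\kappa_j(F(\tau)+1)$. Using $\sum_ju_j(\tau)\le1$, we get
\begin{equation}\label{eq:gate}
\sum_t\sum_{j\text{ present}}g_j(t)^2\le m\theta^2H+4Y+4(\Psi+H).
\end{equation}

\smallskip
\textit{Step 5. Cost of the Queue.}
We now bound $\sum_t\sum_lw_lV_l(t)$. Using~\eqref{eq:Pbar} at every level would lose a factor $K$, and this step reduces the loss to $L$. We divide the pairs $(l,t)$ into three types. Write $V=V_l(t)$.

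\emph{Type 1:} the triple $(l,h,t)$ is paid for every $h\in[1,V/4]$. This includes the case $V<4$. Then $w_lV\le4F_l(t)+4w_l$, so these pairs contribute at most $4(\Psi+H)$.

For every other pair, fix an $h\in[1,V/4]$ whose triple is not paid, with its $t_0$ and $P=P_l(t_0)$. Since $r_l(I)\ge t-t_0$, inequality~\eqref{eq:key} gives
\begin{equation}\label{eq:unpaid}
\frac V2+\frac{w_l}4(t-t_0)\le B .
\end{equation}
Call job $j$ \emph{near} level $l$ if $w_l<\kappa_j\le K^2w_l$. Let $D$ be the part of the sum in~\eqref{eq:B} that comes from near jobs. For the other jobs we use $\min\{1,z\}\le\sqrt z$ and obtain
\begin{equation}\label{eq:far}
B\le D+\sum_{1\le n\le P/w_l}\sqrt{\frac P{nK^2w_l}}\le D+\frac{2P}{Kw_l}.
\end{equation}

\emph{Type 2:} $D\le P+2P/(Kw_l)$. By~\eqref{eq:unpaid}, \eqref{eq:far} and~\eqref{eq:mono}, $w_lV\le(2w_l+8/K)\overline P(t)$. Summing over the $K$ levels and using~\eqref{eq:Pbar}, these pairs contribute at most $10(\Psi+H)$.

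\emph{Type 3:} $D>P+2P/(Kw_l)$. Then $B\le2D$, so
\begin{equation}\label{eq:type3}
V\le4D,\qquad1\le t-t_0\le8D/w_l,\qquad P<D .
\end{equation}
Let $\eta_l(\tau)=\sum_{j\text{ near }l}u_j(\tau)/\kappa_j$, and let $\eta$ be the sum of $\eta_l(\tau)$ over $0\le t_0-\tau<P/w_l$. For any real $z>0$, the terms of $D$ with $n\le z$ sum to at most $z$, and the others sum to at most $P\eta/z$. Hence $D^2\le4P\eta$. Applying~\eqref{eq:price} at slot $t_0$ gives
\begin{equation}\label{eq:D}
D^2\le4\sum_{0\le t_0-\tau<P/w_l}\big(F_{\le l}(\tau)+w_l\big)\eta_l(\tau).
\end{equation}

We now use a Vitali covering. Fix $l$, and attach to each slot $t$ of type 3 the closed interval with center $t_0$ and radius $8D/w_l$. By~\eqref{eq:type3}, this interval contains $t$ and all the slots $\tau$ in~\eqref{eq:D}. Scan the intervals in order of decreasing $D$, and keep each one that is disjoint from those already kept.

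Every interval meets a kept interval with a value $D'\ge D$. Its slot $t$ is then within $24D'/w_l$ of the center of that kept interval, and $V_l(t)\le4D'$. A kept interval thus accounts for at most $48D'/w_l+1\le56D'/w_l$ slots, and hence for at most $224D'^2$ of the sum $\sum_tw_lV_l(t)$. The kept intervals are disjoint, so by~\eqref{eq:D} the pairs of type 3 contribute at most
\[
896\sum_{\tau=1}^H\sum_l\big(F_{\le l}(\tau)+w_l\big)\eta_l(\tau).
\]
A job is near at most $L$ levels, and all of them have $w_l<\kappa_j$. Therefore
\[
\sum_lF_{\le l}(\tau)\eta_l(\tau)\le L\sum_j\frac{u_j(\tau)}{\kappa_j}\sum_{k:w_k<\kappa_j}F_k(\tau)\le L\sum_kF_k(\tau)r_k(\tau).
\]
Also $\sum_lw_l\eta_l(\tau)\le2\sum_ju_j(\tau)\le2$. So type 3 contributes at most $896(L\Psi+2H)$, and altogether
\begin{equation}\label{eq:backlog}
\sum_t\sum_lw_lV_l(t)=O(L\Psi+H).
\end{equation}

For a present job, $x_j(t)=g_j(t)+\sum_kz_{jk}$, where $z_{jk}\le w_k$ is its queued volume at level $k$. Moreover,
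\[
\Big(\sum_kz_{jk}\Big)^2\le2\sum_kz_{jk}\sum_{k'\le k}z_{jk'}\le4\sum_kw_kz_{jk}.
\]
Summing over the present jobs gives $\sum_jx_j(t)^2\le2\sum_jg_j(t)^2+8\sum_kw_kV_k(t)$. Now~\eqref{eq:unit} follows from~\eqref{eq:Psi}, \eqref{eq:gate} and~\eqref{eq:backlog}.

\smallskip
\textit{Step 6. Return to the Station.}
We use the conversion of Section~\ref{sec:unit}, and $\kappa_j$ again denotes the demand of an EV. Let $nd+2\le t\le nd+d+1$ with $n\ge0$. The service of all slots before $n$ has been delivered by time $t$. So an EV that is present at $t$ and arrived by time $nd$ has unmet demand at most $Ux_j(n)$. The other present EVs arrived in the last $d+1$ steps, and their squared demands sum to at most $(d+1)\Wb^2$. The times $t\le1$ cost $O(1)$. Since the rates are gentle, $J(\text{\ouralg})=O(X+T)$.

Let $e^\star$ be the demands along an optimal trajectory. Define a comparison schedule by $y_j(n)=\kappa_j/U$ in the first slot of job $j$, and by $y_j(n)=e^\star_{(n-1)d,\,i_j}/U$ in its later slots. The decrease from slot $n$ to slot $n+1$ is nonnegative. It is at most $1/U$ times the energy that the optimal trajectory sends to charger $i_j$ at the times $(n-1)d,\dots,nd-1$. These decreases sum to at most $d\nu\gamma/U=1$, so the schedule is feasible. Its cost satisfies
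\[
U^2Y\le\sum_t\|e_t^\star\|^2+\sum_t\|\ell_t\|^2\le\frac2\mu J^\star+\Wb^2T .
\]
Finally, $\theta=\Theta((\ln\ln m/m)^{1/3})$ and $L=O(\ln\ln m)$, so $m\theta^2$ and $L/\theta$ are both $O(\rho(m))$. The theorem follows from~\eqref{eq:unit}. \qed

\section{Proof of Theorem~\ref{thm:cons}}

\textit{Step 1. Slowly Changing Weights.}
Simulate $\widetilde\pi$ and \ouralg\ on the observed sessions, and mark their trajectories by superscripts $1$ and $2$. Their costs $c_t^k$ are at most $C_m$, and both $c_t^k$ and $b_{t+1}^k$ are known at time $t$.

For two experts with losses in $[0,1]$, exponential weights with rate $\eta$ has regret at most $(\ln2)/\eta+\eta T/8$~\cite[Theorem 2.2]{cbl}. Its log-odds change by at most $\eta$ per step. Apply it with $\eta=T^{-1/2}$ to the rescaled costs. We obtain weights $p_t\in[0,1]$, with $p_{t+1}$ known at time $t$ and $|p_{t+1}-p_t|\le T^{-1/2}$. For any simulated quantity write $\widehat z_t=p_tz_t^1+(1-p_t)z_t^2$. Then
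\begin{equation}\label{eq:hedge}
\sum_t\widehat c_t\le\min\{J(\widetilde\pi),J(\text{\ouralg})\}+C_m\sqrt T .
\end{equation}
Let $\epsilon=T^{-1/4}$, and let $b^\circ\in\mathcal R$ have all entries equal to $\min\{\overline b,\gamma/m\}$. The policy $\pi$ sets $b_t=(1-\epsilon)\widehat b_t+\epsilon b^\circ$ for $t\ge1$. Since $\omega=\overline b$, this sequence is gentle.

\smallskip
\textit{Step 2. Cost Bound.}
The term $\epsilon b^\circ$ meets the whole demand of an EV within $C_m/\epsilon$ steps of its arrival. Consider an EV $j$ that is present at time $t$ and arrived more recently than this. During its stay, the weights have differed from $p_t$ by at most $C_mT^{-1/2}/\epsilon=C_m\epsilon$.

Let $v_\tau^k\le\nu b^k_{\tau,i_j}$ be the part of its demand that simulation $k$ meets between times $\tau$ and $\tau+1$. Then $\sum_{\tau<t}v^k_\tau=\kappa_j-e^k_{t,i_j}\le\Wb$. So by time $t$ the policy $\pi$ has sent this EV at least
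\[
(1-\epsilon)\sum_{\tau<t}\big(p_\tau v^1_\tau+(1-p_\tau)v^2_\tau\big)\ge\kappa_j-\widehat e_{t,i_j}-C_m\epsilon .
\]
Hence $0\le e_t\le\widehat e_t+C_m\epsilon$ in every coordinate.

Also, $b_t$ is within $C_m\epsilon$ of $\widehat b_t$, and $a_t$ is within $C_m\epsilon$ of the $p_t$-average of the vectors $(b^k_{t+1}-b^k_t)/\beta$. These vectors have norm at most $\|a_t^k\|$, because projection onto $\mathcal R$ is nonexpansive. The cost is convex, is nondecreasing in each coordinate of $e$, and depends on $a$ only through $\|a\|$. Therefore $c_t\le\widehat c_t+C_m\epsilon$. Summing over $t$ and using~\eqref{eq:hedge} proves the inequality in the theorem.

If $\widetilde Q=Q^\star$, the greedy policy is optimal. Dividing by $J^\star\ge c_0T$ then gives the consistency claim. The robustness claim follows in the same way from Theorem~\ref{thm:upper}. \qed

\end{document}
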